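# Muon Converges without Smoothness, at the Tight Rate log n / log T

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for Muon under heavy-tailed noise rely on a Lipschitz or Hölder continuous gradient. ReLU networks have neither, and Muon with a fixed momentum parameter can fail even on convex Lipschitz functions. We determine what Muon achieves on $m\times n$ matrices, $m\ge n$, when smoothness is removed. Our function class contains convex Lipschitz functions and, on bounded sets, Hölder-smooth functions and losses of deep ReLU networks. On this class, unmodified Muon with batch size one and heavy-tailed noise reaches stationarity $O(\log n/\log T)$ in $T$ steps. We then prove a matching lower bound. It holds for a noiseless convex function, every momentum parameter, every step-size sequence, and horizons up to $\exp(n^{1/8})$. The iteration complexity of Muon is therefore $n^{\Theta(1/\epsilon)}$ for small $\epsilon\ge n^{-1/9}$, whereas SGD solves the same convex instances in $O(n/\epsilon^2)$ steps. The upper bound comes from the Hilbert transform on matrices. The same argument shows that fictitious play solves zero-sum games to accuracy $\epsilon$ in $n^{O(1/\epsilon)}$ rounds.

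## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) averages stochastic gradients with a momentum parameter $\beta$ and moves along the polar factor of the average. Its success in training deep neural networks raises two questions about empirical risk minimization (ERM). Does Muon converge under assumptions that these networks satisfy? Is it faster than stochastic gradient descent (SGD)?

Much is known when the loss is smooth. Iiduka (2026) proved convergence with growing batch sizes when the gradient is $\nu$-Hölder continuous, $\nu\in(0,1]$, and the noise has a bounded $\mathfrak p$-th moment, $\mathfrak p\in(1,2]$. For Lipschitz gradients, Hübler et al. (2026) and Zhang and Lin (2026) found the sample complexity of Muon under such noise and showed that it is optimal. Tao et al. (2026) separated Muon from SGD.

### 1.2 Motivation

These guarantees disappear at $\nu=0$, which is the regularity of ReLU networks, max pooling, and the hinge loss. Euclidean methods have a developed theory in this setting, both asymptotic (Davis et al., 2020; Bolte and Pauwels, 2021) and quantitative (Zhang et al., 2020; Cutkosky et al., 2023).

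For Muon, the closest result is negative. Parshakova et al. (2026) showed that Muon with fixed $\beta$ need not converge on convex Lipschitz functions; Karimireddy et al. (2019) had given such examples for sign descent. Parshakova et al. point out that their examples leave two questions open. They do not cover schedules with $\beta_t\to1$, and they do not exclude a complexity bound.

Two other lines of work bear on these questions. Differential inclusions give asymptotic convergence, without rates, for sign-type momentum methods with $\beta_t\to1$ (Xiao et al., 2023). Rates have been obtained by changing the algorithm, through error feedback (Karimireddy et al., 2019) or by smoothing the polar factor (Jiang et al., 2026). We know of no rate for Muon itself on general nonsmooth losses, even convex ones. This paper answers both open questions and identifies the rate.

### 1.3 Main results

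Let $G$ be the Lipschitz-type constant in Assumption 2.1. Let $\mathcal S_\delta$ be the stationarity measure (2), a nuclear-norm version of Goldstein's measure.

#### 1.3.1 Descent property

Without smoothness, the error made in one step is as large as the progress, however small the step size. We show that these errors cancel over a window of about $1/(1-\beta)$ steps. The average error per step that remains, apart from noise, is
$$
O\left(\frac{G\log(2n)}{\log(1+1/(1-\beta))}\right)
$$
(Lemma 3.1). The proof compares every pair of times in the window. With suitable weights, the progress is counted logarithmically many times, while the errors add up to a discrete Hilbert transform of the updates. In the spectral norm, that transform costs only a factor $\log(2n)$.

#### 1.3.2 Convergence

With an explicit schedule $\beta_t\to1$ and radii $\delta_t\to0$, Muon satisfies $\liminf_t\mathcal S_{\delta_t}(W_t)=0$ almost surely (Theorem 3.1). The batch size may be one. With weight decay, the result covers ReLU networks trained by backpropagation, with no assumption on the iterates.

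#### 1.3.3 Convergence rate

With parameters tuned to the horizon $T$, Theorem 3.2 gives
$$
\frac1T\sum_{t<T}\mathbb E[\mathcal S_\delta(W_t)]=O\left(\frac{G\log(2n)}{\log T}\right).
$$
Theorem 3.3 shows that this rate is sharp for Muon without weight decay. For large $n$, $n\le T\le\exp(n^{1/8})-1$, every $\beta$, and all step sizes, there is a convex function on which
$$
\min_{t\le T}\mathcal S_\delta(W_t)=\Omega\left(\frac{G\log n}{\log T}\right).
$$
The lower bound also covers deterministic adaptive step sizes and all momentum schedules with $1-\beta_t\ge T^{-O(1)}$. Section 4 deduces that Muon can be superpolynomially slower than SGD. Appendix A treats fictitious play.

### Notation and definitions

Throughout, $m\ge n$ and $[a:b]=\{a,\dots,b\}$. On $\mathbb R^{m\times n}$ we use the inner product $X\bullet Y=\mathrm{Tr}(X^\top Y)$, the spectral norm $\|\cdot\|_2$, its dual the nuclear norm $\|\cdot\|_*$, and the Frobenius norm. They satisfy $\|X\|_{\mathrm F}\le\|X\|_*\le\sqrt n\|X\|_{\mathrm F}$. For $x\in\mathbb R^n$, $\mathrm{diag}(x)$ is the $m\times n$ matrix with diagonal $x$. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

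## 2 Nonconvex Nonsmooth ERM

Let $\lambda\ge0$ be the weight decay parameter and let
$$
\mathcal W=\{W\in\mathbb R^{m\times n}:\lambda\|W\|_2\le1\}.
$$
This is the whole space when $\lambda=0$. We minimize $f:\mathcal W\to\mathbb R$, for example an empirical risk $f=\frac1N\sum_{i=1}^Nf_i$. The role of the gradient is played by a Borel map $D:\mathcal W\to\mathbb R^{m\times n}$, such as a subgradient selection or the output of full-batch backpropagation.

### 2.1 Assumptions and examples

**Assumption 2.1.** Let $G,\Delta>0$, $L,\sigma\ge0$, $\nu\in(0,1]$, and $\mathfrak p\in(1,2]$.

(A1) The function $f$ is $G$-Lipschitz in the spectral norm, and $f(W_0)-\inf f\le\Delta$. There is a map $H:\mathcal W\to\mathbb R^{m\times n}$ such that, for all $W,W'\in\mathcal W$, we have $\|D(W)\|_*\le G$, $\|H(W)\|_*\le G$, and
$$
f(W)-f(W')\le\big(D(W)+H(W)-H(W')\big)\bullet(W-W')+L\|W-W'\|_2^{1+\nu}.\tag{1}
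$$

(A2) Conditionally on the past, the stochastic gradient $\widehat D_t$ at $W_t$ has mean $D_t:=D(W_t)$ and satisfies $\mathbb E\|\widehat D_t-D_t\|_*^{\mathfrak p}\le\sigma^{\mathfrak p}$.

The map $H$ appears only in the analysis. A moment bound in the Frobenius norm implies (A2) with $\sigma$ multiplied by $\sqrt n$.

For $\delta>0$, we measure stationarity by
$$
\mathcal S_\delta(W)=\inf\Big\{\|Z\|_*+\lambda Z\bullet W:\ Z\in\mathrm{conv}\{D(W'):W'\in\mathcal W,\ \|W'-W\|_2<\delta\}\Big\}.\tag{2}
$$
This function takes values in $[0,2G]$. It is upper semicontinuous, and hence measurable.

If $\lambda=0$ and $D$ selects Clarke subgradients, then $\mathcal S_\delta(W)\le\epsilon$ implies $(\delta,\epsilon)$-stationarity in the sense of Goldstein (1977) and Zhang et al. (2020), for the spectral and nuclear norms. If $\lambda>0$, then $\mathcal S_\delta/\lambda$ is the corresponding Frank–Wolfe gap on $\mathcal W$, the natural measure for Muon with weight decay (Pethick et al., 2025).

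If $f$ is convex and $D$ selects subgradients, then each $Z$ in (2) satisfies $Z\bullet(W-W^\star)\ge f(W)-f(W^\star)-2G\delta$ for all $W^\star\in\mathcal W$. For $\lambda>0$, this gives
$$
f(W)-\min_{\mathcal W}f\le\mathcal S_\delta(W)/\lambda+2G\delta.\tag{3}
$$

**Example 2.1** (Losses satisfying (A1)). Suppose that $f$ is bounded below. Then (A1) holds with finite constants in each of the following cases.

1. $f=\phi_1-\phi_2$, where $\phi_1,\phi_2$ are convex and Lipschitz, and $D$ is the difference of subgradient selections. If $\phi_2=0$, one can take $H=0$ and $L=0$.
2. $D=\nabla f$ is bounded and $\nu$-Hölder continuous. Boundedness is automatic when $\lambda>0$.
3. $\lambda>0$, $f$ is computed by a finite circuit of everywhere-defined $C^2$ maps and finite convex functions, and $D$ is computed by the chain rule with any Borel subgradient selection at each convex node.

Case 3 includes networks of any depth with ReLU, max pooling, softmax attention, and cross-entropy or hinge loss. Several weight matrices can be placed in the diagonal blocks of $W$. The constant $G$ depends on the network, the data, and $\lambda$. The proof adapts the classical fact that differences of convex functions are stable under composition (Hartman, 1959).

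*Proof.* In case 1, let $H$ be the subgradient selection of $\phi_2$. Adding the subgradient inequalities for $\phi_1$ at $W$ and for $\phi_2$ at $W'$ gives (1) with $L=0$. In case 2, take $H=0$ and integrate the gradient along the segment from $W'$ to $W$.

For case 3, consider a map $F$ on a bounded subset of a Euclidean space, together with a bounded matrix-valued map $A$. Call $(F,A)$ *controlled* if some bounded map $H$ satisfies
$$
\|F(x')-F(x)-A(x)(x'-x)\|\le\langle H(x')-H(x),x'-x\rangle\quad\text{for all }x,x'.
$$
Such an $F$ is Lipschitz and bounded. A $C^2$ map with its Jacobian is controlled by a multiple of the identity. A convex function with a subgradient selection is controlled by that selection. A tuple of controlled pairs is controlled by the sum of their maps $H$.

It remains to treat the composition of controlled pairs $(F_1,A_1)$ and $(F_2,A_2)$. Put
$$
z=F_1(x),\qquad z'=F_1(x'),\qquad\varrho=\langle H_1(x')-H_1(x),x'-x\rangle,
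$$
and let $c$ bound $\|A_2\|$ and $\|H_2\|$. The remainder of $F_2\circ F_1$ with derivative $A_2(z)A_1(x)$ has norm at most
$$
\langle H_2(z'),z'-z\rangle-\langle H_2(z),z'-z\rangle+c\varrho.
$$
Replace $z'-z$ by $A_1(x')(x'-x)$ in the first term and by $A_1(x)(x'-x)$ in the second. Each replacement costs at most $c\varrho$. The composition is therefore controlled by $A_1^\top(H_2\circ F_1)+3cH_1$. Induction over the circuit proves (1) with $L=0$. ∎

### 2.2 Useful properties of matrix sequences

The first proposition bounds averaged noise. Estimates of this order are due to Hübler et al. (2026) and Zhang and Lin (2026).

**Proposition 2.1.** *Under (A2), deterministic weights $a_s\in[0,\alpha]$ with $\sum_sa_s\le1$ satisfy*
$$
\mathbb E\Big\|\sum_sa_s(\widehat D_s-D_s)\Big\|_*\le3\sigma(n\alpha)^{1-1/\mathfrak p}.
$$

*Proof.* Assume $\sigma>0$ and put $\tau=\sigma(n\alpha)^{-1/\mathfrak p}$. Split each noise term according to whether its nuclear norm exceeds $\tau$, and center both parts conditionally on the past. The small parts are orthogonal martingale differences, and $\sum_s a_s^2\le\alpha$. Passing to the Frobenius norm bounds their contribution by $(n\alpha\sigma^{\mathfrak p}\tau^{2-\mathfrak p})^{1/2}$. By the triangle inequality, the large parts contribute at most $2\sigma^{\mathfrak p}\tau^{1-\mathfrak p}$. These two bounds add up to the claim. ∎

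The second proposition is a form of the classical Schatten-norm bound for the Hilbert transform (see Gohberg and Krein, 1970). We prove it by the even-power argument of Riesz (1928).

**Proposition 2.2.** *Let $y\ge1$, and let $\kappa:\mathbb Z\to\mathbb R$ satisfy*
$$
\Big|\kappa(j)-\frac{j}{j^2+y^2}\Big|\le\frac{2y}{j^2+y^2}.\tag{4}
$$
*If $V_0,\dots,V_K\in\mathbb R^{m\times n}$ have spectral norm at most one, then*
$$
\sum_{t=0}^K\Big\|\sum_{u=0}^K\kappa(u-t)V_u\Big\|_2\le C(K+1)\log(2n).
$$

*Proof.* Replace each $V_u$ by the symmetric matrix $\begin{pmatrix}0&V_u\\V_u^\top&0\end{pmatrix}$. Real linear combinations keep their spectral norms and have rank at most $2n$. For $x\in\mathbb R$, put
$$
Q(x)=\sum_u\frac{u-x}{(u-x)^2+y^2}V_u,\qquad P(x)=\sum_u\frac{y}{(u-x)^2+y^2}V_u.
$$
Then $Q(x)+\mathrm iP(x)=\sum_uV_u/(u-x-\mathrm iy)$. This rational function has all its poles in the lower half-plane and is $O(1/|x|)$ at infinity. For even $q\ge2$, Cauchy's theorem gives
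$$
\int_{\mathbb R}\mathrm{Tr}\big[(Q+\mathrm iP)^q\big]\,dx=0.
$$

Write $[X]_q=(\int_{\mathbb R}\mathrm{Tr}|X|^q\,dx)^{1/q}$. Expand the power, and apply Hölder's inequality for Schatten norms and integrals to every word except $Q^q$. We obtain
$$
[Q]_q^q\le([Q]_q+[P]_q)^q-[Q]_q^q,\qquad\text{so}\qquad[Q]_q\le\frac{[P]_q}{2^{1/q}-1}\le\frac{q}{\log2}[P]_q.
$$
The function $\rho(x)=\sum_uy/((u-x)^2+y^2)$ bounds $\|P(x)\|_2$. It is at most $\pi+1/y\le5$, and its integral is $\pi(K+1)$. Hence $[P]_q^q\le2n\,5^q(K+1)$. With $q=2\lceil\log(2n)\rceil$, we get
$$
\int_0^{K+1}\|Q(x)\|_2\,dx\le(K+1)^{1-1/q}[Q]_q\le C(K+1)\log(2n).
$$

Finally, the derivative of $z/(z^2+y^2)$ has absolute value at most $1/(z^2+y^2)$. This is at most $3y/(j^2+y^2)$ when $|z-j|\le1$. Together with (4), it follows that
$$
\Big\|\sum_u\kappa(u-t)V_u-Q(x)\Big\|_2\le5\rho(t)\le25\qquad(x\in[t,t+1]).
$$
Integrating over $x$ and summing over $t$ finishes the proof. ∎

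The next proposition takes the place of the descent lemma for smooth functions. The trivial bound on $e_K-e_0$ is $10GK$, and the proposition gains a logarithm over it.

**Proposition 2.3.** *Let $K\ge1$ and $y\ge1$. For $t\in[0:K]$, let matrices $V_t,D_t,H_t$ satisfy $\|V_t\|_2\le2$ and $\|D_t\|_*,\|H_t\|_*\le G$. Suppose that real numbers $e_t$ satisfy $|e_t-e_{t-1}|\le10G$ and, for all $0\le s<t\le K$,*
$$
e_t-e_s\le\sum_{u=s}^{t-1}\big(D_u\bullet V_t-D_t\bullet V_u+(H_s-H_t)\bullet V_u\big)+r_{s,t}.\tag{5}
$$
*Put $w_k=\frac1{(k+y-1)(k+y)}$ and $h=\sum_{i=0}^{K-1}\frac1{i+y}\ge\log(1+K/y)$. Then*
$$
h\,(e_K-e_0)\le CGK\log(2n)+\sum_{s<t}w_{t-s}r_{s,t}.
$$

*Proof.* Multiply (5) by $w_{t-s}$ and sum over $s<t$. We use the identity $w_k=\frac1{k+y-1}-\frac1{k+y}$ on both sides.

The left side equals $\sum_{u=1}^Kc_u(e_u-e_{u-1})$, where $c_u=\sum_{s<u\le t}w_{t-s}$. Telescoping gives
$$
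h-c_u=\sum_{i=u}^{K-1}\frac1{i+y}+\sum_{i=K-u+1}^{K}\frac1{i+y}\ge0,\qquad\sum_{u=1}^K(h-c_u)\le2K.
$$
So the left side is at least $h(e_K-e_0)-20GK$.

On the right side, the expression $D_u\bullet V_t-(D_t+H_t)\bullet V_u$, for $u<t$, has coefficient
$$
\frac1{t-u+y-1}-\frac1{t+y}.
$$
The term $H_s\bullet V_u$, for $s\le u\le K$, has coefficient
$$
\frac1{u-s+y}-\frac1{K-s+y}.
$$
Dropping the two subtracted fractions changes the sum by at most $6GK+2G(K+1)$. Apart from the terms $r_{s,t}$, what remains is
$$
\sum_tD_t\bullet\sum_u\kappa_1(u-t)V_u+\sum_tH_t\bullet\sum_u\kappa_2(u-t)V_u.
$$
Here $\kappa_1(0)=0$ and $\kappa_1(j)=\mathrm{sign}(j)/(|j|+y-1)$ for $j\ne0$. Also, $\kappa_2(j)=\kappa_1(j)$ for $j<0$ and $\kappa_2(j)=1/(j+y)$ for $j\ge0$.

Both kernels satisfy (4). This is immediate at $j=0$. For $j\ge1$ and $c\in\{0,1\}$,
$$
\Big|\frac1{j+y-c}-\frac j{j^2+y^2}\Big|\le\frac{y(j+y)}{(j+y-c)(j^2+y^2)}\le\frac{2y}{j^2+y^2},
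$$
and negative $j$ follow by symmetry. By duality and Proposition 2.2, both sums are at most $CGK\log(2n)$. ∎

## 3 Muon

Starting from $W_0\in\mathcal W$ and $M_{-1}=0$, Muon performs the updates
$$
\begin{aligned}
M_t&=\beta_tM_{t-1}+(1-\beta_t)\widehat D_t,\\
O_t&\in\operatorname{argmax}\{M_t\bullet O:\|O\|_2\le1\},\\
W_{t+1}&=W_t-\eta_t(O_t+\lambda W_t).
\end{aligned}\tag{6}
$$
Here $\beta_t\in[0,1)$, $\eta_t>0$, and $\lambda\eta_t\le1$, so the iterates stay in $\mathcal W$. The polar factor of $M_t$ is a maximizer in (6), and it is the only one when $M_t$ has rank $n$.

### 3.1 Descent property

In this subsection, $\eta_t=\eta$ and $\beta_t=\beta=1-\alpha$ are constant. Define the noiseless momentum by $\overline M_{-1}=D_0$ and $\overline M_t=\beta\overline M_{t-1}+\alpha D_t$. Put
$$
\gamma_t=\|\overline M_t\|_*+\lambda\overline M_t\bullet W_t,\qquad
\zeta_t=\|\overline M_t\|_*-\overline M_t\bullet O_t,\qquad
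\mathcal E_t=f(W_t)+\frac\eta\alpha\gamma_t.
$$
Then $\gamma_t\in[0,2G]$ and $\zeta_t\ge0$. Energies of the form $\mathcal E_t$ are known from continuous-time analyses (Xiao et al., 2023; Chen et al., 2024). The following lemma quantifies their decrease for the discrete, nonsmooth dynamics.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $\lambda\eta\le\alpha$. Let $K=\lceil1/\alpha\rceil$.*

*(i) For every $\theta\ge\alpha$, every $t$, and every realization of the noise,*
$$
\mathcal E_{t+K}\le\mathcal E_t-\eta\sum_{u=t}^{t+K-1}\gamma_u+\eta\,\frac{CGK\log(2n)+\frac3\theta\sum_{u=t}^{t+K}\zeta_u}{\log(1+1/\theta)}+8\eta KL\Big(\frac\eta\alpha\Big)^\nu.
$$

*(ii) Let $T$ be a positive multiple of $K$, let $\delta>0$, and put*
$$
\theta=\alpha+\frac\sigma G(n\alpha)^{1-1/\mathfrak p}+\frac{G+\sigma}{G\alpha T}.
$$
*Then*
$$
\frac1T\sum_{t<T}\mathbb E[\mathcal S_\delta(W_t)]\le\frac{CG\log(2n)}{\log(1+1/\theta)}+\frac{\mathbb E[f(W_0)-f(W_T)]}{\eta T}+8L\Big(\frac\eta\alpha\Big)^\nu+4Ge^{-\alpha\delta/(2\eta)}.\tag{7}
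$$
*This remains true for a random initial state with $\mathbb E\|M_{-1}\|_*\le G+\sigma$.*

Part (i) uses no property of $O_t$ other than $\|O_t\|_2\le1$. Inexact orthogonalization therefore enters only through $\zeta_t$. If $\|O_t\|_2\le1$ and $M_t\bullet O_t\ge(1-\iota)\|M_t\|_*$, the same proof gives (7) with $\iota(1+\sigma/G)$ added to $\theta$.

*Proof of Lemma 3.1.* (i) Shift time so that the window is $[0:K]$, and note that $1\le\alpha K\le2$. Put
$$
V_t=O_t+\lambda W_t,\qquad H_t=H(W_t),\qquad\Sigma=\sum_{u=0}^K\zeta_u,\qquad e_t=\frac{\mathcal E_t}\eta+\sum_{u=0}^{t-1}\gamma_u.
$$
We have $\|V_t\|_2\le2$ and $\gamma_t=\overline M_t\bullet V_t+\zeta_t$. Since $\lambda\eta\le\alpha$,
$$
\|\overline M_t-\overline M_{t-1}\|_*\le2\alpha G,\qquad|\gamma_t-\gamma_{t-1}|\le6\alpha G,\qquad|e_t-e_{t-1}|\le10G.\tag{8}
$$

Fix $s<t$ and let $k=t-s$. Since $W_t-W_s=-\eta\sum_{u=s}^{t-1}V_u$, inequality (1) gives
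$$
\frac{f(W_t)-f(W_s)}\eta\le\sum_{u=s}^{t-1}(H_s-H_t-D_t)\bullet V_u+8kL\Big(\frac\eta\alpha\Big)^\nu.\tag{9}
$$
Next,
$$
\gamma_s\ge\overline M_s\bullet(O_t+\lambda W_s)=\overline M_s\bullet V_t+\lambda\eta\sum_{u=s}^{t-1}\overline M_s\bullet V_u.
$$
Together with $\overline M_t-\overline M_s=\alpha\sum_{u=s}^{t-1}(D_{u+1}-\overline M_u)$, this yields
$$
\frac{\gamma_t-\gamma_s}\alpha\le\frac{\zeta_t}\alpha+\sum_{u=s}^{t-1}\Big(D_{u+1}\bullet V_t-\overline M_u\bullet V_t-\frac{\lambda\eta}\alpha\overline M_s\bullet V_u\Big).\tag{10}
$$
For $s\le u<t$, (8) implies
$$
\overline M_u\bullet V_t\ge\gamma_u-\zeta_t-10\alpha Gk,\qquad\overline M_s\bullet V_u\ge-\zeta_u-4\alpha Gk.
$$
Replacing $D_{u+1}$ by $D_u$ in (10) changes the sum by at most $4G$. Adding (9) and (10), we obtain (5) with
$$
r_{s,t}=4G+2K\zeta_t+\Sigma+14\alpha Gk^2+8kL(\eta/\alpha)^\nu.
$$

Take $y=\theta K\ge1$. We have $\sum_kw_k\le1/y$, $k^2w_k\le1$, and $\sum_{k\le K}kw_k\le h$. Therefore,
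$$
\sum_{s<t}w_{t-s}r_{s,t}\le32GK+3\Sigma/\theta+8hKL(\eta/\alpha)^\nu.
$$
Proposition 2.3 and $h\ge\log(1+1/\theta)$ prove (i).

(ii) The definition of $O_t$ gives $\zeta_t\le2\|M_t-\overline M_t\|_*$, and
$$
M_t-\overline M_t=\beta^{t+1}(M_{-1}-D_0)+\alpha\sum_{s=0}^t\beta^{t-s}(\widehat D_s-D_s).
$$
By Proposition 2.1,
$$
\sum_{t=0}^T\mathbb E\zeta_t\le\frac{4(G+\sigma)}\alpha+12T\sigma(n\alpha)^{1-1/\mathfrak p}\le12G\theta T.
$$
Sum (i) over the $T/K$ consecutive windows, in which each $\zeta_t$ occurs at most twice. Take expectations and divide by $\eta T$. The boundary term satisfies
$$
\frac{\gamma_0-\gamma_T}{\alpha T}\le2G\theta\le\frac{2G}{\log(1+1/\theta)}.
$$
Thus $\frac1T\sum_{t<T}\mathbb E\gamma_t$ is bounded by the first three terms on the right of (7).

It remains to compare $\gamma_t$ with $\mathcal S_\delta(W_t)$. The matrix $\overline M_t$ is a convex combination of $D_0,\dots,D_t$. Indices with $t-s<\delta/(2\eta)$ satisfy $\|W_s-W_t\|_2<\delta$. The other indices have total weight at most $e^{-\alpha\delta/(2\eta)}$. Moving that weight to $D_t$ gives a matrix admissible in (2), so
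$$
\mathcal S_\delta(W_t)\le\gamma_t+4Ge^{-\alpha\delta/(2\eta)}.
$$
This proves (7). ∎

### 3.2 Convergence

Fix $\bar\eta>0$ with $\lambda\bar\eta\le1$, and divide time into stages $j=1,2,\dots$. Stage $j$ lasts $4^j$ steps and uses
$$
1-\beta_t=2^{-j},\qquad\eta_t=\bar\eta\,2^{-3j/2},\qquad\delta_t=\bar\eta\,2^{-j/4}.\tag{11}
$$
This schedule uses none of the constants in Assumption 2.1, and the momentum is never reset.

**Theorem 3.1.** *Under Assumption 2.1, Muon with the schedule (11) satisfies*
$$
\liminf_{t\to\infty}\mathcal S_{\delta_t}(W_t)=0\quad\text{almost surely.}
$$

For convex $f$ and $\lambda>0$, it follows from (3) that $\liminf_tf(W_t)=\min_{\mathcal W}f$ almost surely.

*Proof of Theorem 3.1.* Each $M_t$ is a convex combination of zero and stochastic gradients, so $\mathbb E\|M_t\|_*\le G+\sigma$. Lemma 3.1(ii) therefore applies to every stage. If stage $j$ begins at time $t_j$, it gives
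$$
\sum_{t=t_j}^{t_{j+1}-1}\eta_t\mathbb E[\mathcal S_{\delta_t}(W_t)]\le\mathbb E[f(W_{t_j})-f(W_{t_{j+1}})]+\epsilon_j\sum_{t=t_j}^{t_{j+1}-1}\eta_t.
$$
Here $\epsilon_j\to0$, because $\theta\to0$, $\eta/\alpha\to0$, and $\alpha\delta/\eta\to\infty$ along the stages.

Sum over $j$. The function values telescope to at most $\Delta$, and $\sum_t\eta_t=\infty$. Hence $\liminf_t\mathbb E[\mathcal S_{\delta_t}(W_t)]=0$, and Fatou's lemma gives the claim. ∎

### 3.3 Convergence rate

#### 3.3.1 Upper convergence bound

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\lambda\bar\eta\le1$. Let $T$ be a perfect square with*
$$
T\ge\max\big\{n^4,\ (2+2\sigma/G)^{8\mathfrak p/(\mathfrak p-1)}\big\}.
$$
*Then Muon with $\beta=1-T^{-1/2}$ and $\eta=\bar\eta T^{-3/4}$ satisfies, for every $\delta>0$,*
$$
\frac1T\sum_{t<T}\mathbb E[\mathcal S_\delta(W_t)]\le\frac{C\mathfrak p}{\mathfrak p-1}\cdot\frac{G\log(2n)}{\log T}+\frac\Delta{\bar\eta T^{1/4}}+\frac{8L\bar\eta^\nu}{T^{\nu/4}}+4G\exp\Big(-\frac{\delta T^{1/4}}{2\bar\eta}\Big).
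$$

The noise level affects only the threshold on $T$. The leading term is the price of nonsmoothness.

*Proof of Theorem 3.2.* Apply Lemma 3.1(ii) with $K=\sqrt T$. Since $n\alpha\le T^{-1/4}$,
$$
\theta\le(2+2\sigma/G)\,T^{-(\mathfrak p-1)/(4\mathfrak p)}\le T^{-(\mathfrak p-1)/(8\mathfrak p)}.
$$
Substituting this bound, $\eta T=\bar\eta T^{1/4}$, and $\eta/\alpha=\bar\eta T^{-1/4}$ into (7) proves the theorem. ∎

#### 3.3.2 Lower convergence bound

We now take $\lambda=0$ and exact gradients. For a momentum schedule $\beta_0,\dots,\beta_T$, define the effective averaging weights and the *memory length* by
$$
\alpha_t=\frac{1-\beta_t}{1-\prod_{s\le t}\beta_s}\in(0,1],\qquad K=\max_{t\le T}\frac1{\alpha_t}.
$$
We always have $K\le\max_t1/(1-\beta_t)$. If $\beta$ is constant, then $1/\alpha_t=1+\beta+\dots+\beta^t$, so $K\le T+1$ however close $\beta$ is to one.

**Theorem 3.3.** *There is an absolute constant $n_0$ with the following property. Let $m\ge n\ge n_0$ and $G,\Delta>0$. Take any $W_0$, any positive step sizes, and any momentum schedule, with $\max\{T,K\}\le\exp(n^{1/8})$. Put*
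$$
\epsilon_\star=\frac{G\log n}{2400\log(nK)}.
$$
*There is a convex piecewise-linear function $f$, $G$-Lipschitz in the spectral norm, such that:*

1. *$f$ is differentiable at the Muon iterates $W_0,\dots,W_T$, and $M_0,\dots,M_T$ have rank $n$;*
2. *$\mathcal S_\delta(W_t)\ge\epsilon_\star$ for all $t\le T$, all $\delta\in(0,\Delta/G]$, and every subgradient selection $D$;*
3. *$f$ has a minimizer within spectral distance $R=\Delta/\epsilon_\star$ of $W_0$, and $f(W_t)-\min f=\Delta=\epsilon_\star R$ for all $t\le T$.*

Thus the loss does not decrease at all, and no tie-breaking is involved. For constant $\beta$ and $T\ge n$, the theorem matches Theorem 3.2. For $\alpha\le1/n$, it also matches the term $G\log(2n)/\log(1+1/\alpha)$ that remains in (7) over long noiseless runs.

The function values and gradients that Muon observes in the proof do not depend on the step sizes. The theorem therefore also holds for any deterministic rule that computes positive step sizes from these observations.

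The main task is to construct gradients that make every earlier update look like an ascent step and every later update look like a descent step.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.3, there are diagonal matrices $D_0,\dots,D_T$ with the following properties. The matrices $M_t$ generated from them by (6) have rank $n$, and, with $E=\mathrm{diag}(1,\dots,1)$,*
$$
\|D_t\|_*\le G,\qquad D_t\bullet E\ge\epsilon_\star,\qquad
D_t\bullet O_s\ \begin{cases}<0&(s<t),\\>0&(s\ge t).\end{cases}\tag{12}
$$

We first prescribe the momentum and then solve for the gradients. Each diagonal entry of the momentum is a random train of pulses on one of $J$ time scales. Every scale costs a constant in the nuclear norm of the gradient and controls time lags across a factor $n^{1/8}$. About $\log(nK)/\log n$ scales are therefore enough. Lags longer than all the pulses are handled by the Fourier expansion of the sign function, whose logarithmic size is classical (cf. Kwapień and Pełczyński, 1970).

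*Proof of Lemma 3.2.*

**Step 1: time scales.** Put $u_{-1}=0$ and $u_t=\alpha_0+\dots+\alpha_t\le T+1$. Let $B=n^{1/8}$, with $n_0$ large enough that $B\ge4$. Let $J\ge1$ be the least integer with $B^J\ge K$. Then
$$
J\le\frac{8\log(nK)}{\log n}.\tag{13}
$$
Set $\ell_j=B^{-j}/10$. For $j\in[0:J-1]$, define the symmetric trapezoid
$$
\varphi_j(x)=\min\Big\{1,\ \frac{2x}{\ell_{j+1}},\ \frac{2(\ell_j-x)}{\ell_{j+1}}\Big\}\qquad(0\le x\le\ell_j),
$$
and set $\varphi_j=0$ elsewhere. Write $\Psi_j(\tau)=\int_\tau^\infty\varphi_j$ and $\mu=\Psi_0(0)=\ell_0-\ell_1/2\ge7/80$.

Let $N_0=10T+12$. The discrete sine expansion of the constant function on $[1:N_0-1]$ gives
$$
\mathrm{sign}(k)=\sum_{\substack{0<i<N_0\\i\text{ odd}}}\frac2{N_0}\cot\Big(\frac{\pi i}{2N_0}\Big)\sin\Big(\frac{\pi ik}{N_0}\Big)\qquad(k\in\mathbb Z,\ |k|<N_0).
$$
The coefficients are positive. Their sum $\Lambda$ satisfies $1\le\Lambda\le2(1+\log N_0)$, by the case $k=1$ and the bound $\cot x\le1/x$. Normalizing them defines a random frequency $\vartheta$ with
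$$
\mathbb E\sin(\vartheta k)=\mathrm{sign}(k)/\Lambda\qquad(|k|<N_0).
$$
Put $\chi=1/(32\Lambda)\le1/32$.

**Step 2: one random coordinate.** Draw $j$ uniformly from $[0:J-1]$. Define numbers $a_c$ and signs $\varsigma_c\in\{\pm1\}$, for $c\in\mathbb Z$, as follows.

- If $j\ge1$, let $a_c=0$ and let the $\varsigma_c$ be independent uniform signs.
- If $j=0$, draw $\vartheta$ and an independent uniform phase $\psi\in[0,2\pi)$. Put $b_c=\frac14\sin(\vartheta c+\psi)$ and $a_c=\frac14+\frac14\cos(\vartheta c+\psi)-b_c$. Given $(\vartheta,\psi)$, let the $\varsigma_c$ be independent with means $b_c$.

For $j=0$ and $|c'-c|<N_0$, averaging over the signs, then $\psi$, then $\vartheta$ gives
$$
\mathbb E[a_c+\varsigma_c]=\frac14,\qquad
\mathbb E[(a_c+\varsigma_c)\varsigma_{c'}]=\begin{cases}31/32&(c'=c),\\\chi\,\mathrm{sign}(c'-c)&(c'\ne c).\end{cases}\tag{14}
$$

Given $j$, draw an independent shift $U$ uniformly from $[0,\ell_j)$. Write $u+U=c\ell_j+x$ with $c\in\mathbb Z$ and $x\in[0,\ell_j)$, and define
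$$
X(u)=\ell_j\varphi_j(x)(a_c+\varsigma_c),\qquad Y(u)=\varsigma_c.
$$
Since $|a_c|\le3/4$, almost surely every $X(u_t)$ is nonzero and has sign $Y(u_t)$. Finally, put
$$
\Gamma_t=\frac{X(u_t)-(1-\alpha_t)X(u_{t-1})}{\alpha_t}=X(u_{t-1})+\frac{X(u_t)-X(u_{t-1})}{u_t-u_{t-1}}.\tag{15}
$$

The function $X$ is continuous and piecewise linear, with $|X|\le1$ and $|X'|\le4B$. For fixed $u$ and $j$, the position $x$ is uniform. Since $\int|\varphi_j'|=2$, we have $\mathbb E|X'(u)|\le4$. Also, $\mathbb EX(u)=\mu/(4J)$. Hence
$$
|\Gamma_t|\le5B,\qquad\mathbb E|\Gamma_t|\le5,\qquad\mathbb E\Gamma_t=\frac\mu{4J}.\tag{16}
$$

**Step 3: correlations.** Let $0\le\tau\le T+1$. The integral of $\varphi_j$ over the positions $x$ for which $u$ and $u\pm\tau$ have the same index $c$ equals $\Psi_j(\tau)$, for either sign. Therefore, (14) gives
$$
J\,\mathbb E[X(u)Y(u\pm\tau)]=\pm\chi\mu+F_\pm(\tau),\tag{17}
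$$
where
$$
F_\pm(\tau)=\int_\tau^\infty\Phi_\pm,\qquad\Phi_\pm=\Big(\frac{31}{32}\mp\chi\Big)\varphi_0+\sum_{j=1}^{J-1}\varphi_j.
$$
Both $F_+$ and $F_-$ are nonnegative and nonincreasing. We claim that
$$
F_-(\tau+\alpha)\le(1-\alpha)F_-(\tau)\qquad(\tau\ge0,\ 1/K\le\alpha\le1).\tag{18}
$$
Equivalently, the mean of $\Phi_-$ on $[\tau,\tau+\alpha]$ is at least $F_-(\tau)$. There are three cases.

- If $\tau+\alpha\ge\ell_0$, the left side of (18) is zero.
- If $\tau\ge\ell_0/2$, then $\Phi_-$ is nonincreasing on $[\tau,\infty)$. Its mean on $[\tau,\tau+\alpha]$ is at least its mean on $[\tau,\tau+1]$, which equals $F_-(\tau)$.
- Otherwise, $\tau<\ell_0/2$ and $\tau+\alpha<\ell_0$. The flat tops of the trapezoids cover $I=[\ell_J/2,7\ell_0/8]$, so $\Phi_-\ge31/32$ on $I$. The part of $[\tau,\tau+\alpha]$ to the left of $I$ has length at most $\ell_J/2\le\alpha/2$. If there is a part to the right of $I$, then $\alpha\ge3\ell_0/8$, and that part has length at most $\ell_0/8\le\alpha/3$. The mean is thus at least $31/192$, whereas $F_-(\tau)\le\sum_j\ell_j\le2/15<31/192$.

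This proves (18).

For $s\ge t$, put $\tau=u_s-u_t$. By (15), (17), and the monotonicity of $F_+$,
$$
J\,\mathbb E[\Gamma_tY(u_s)]=\chi\mu+\frac{F_+(\tau)-(1-\alpha_t)F_+(\tau+\alpha_t)}{\alpha_t}\ge\chi\mu.\tag{19}
$$
For $s<t$, put $\tau=u_{t-1}-u_s$. By (18),
$$
J\,\mathbb E[\Gamma_tY(u_s)]=-\chi\mu+\frac{F_-(\tau+\alpha_t)-(1-\alpha_t)F_-(\tau)}{\alpha_t}\le-\chi\mu.\tag{20}
$$

**Step 4: $n$ coordinates.** Take $n$ independent copies $(X^i,Y^i,\Gamma^i)$ and put $\rho=\chi\mu/(2J)$. Consider the empirical means of $\Gamma_t$, $|\Gamma_t|$, and $\Gamma_tY(u_s)$, for $s,t\in[0:T]$. By Hoeffding's inequality, the probability that any of them differs from its expectation by more than $\rho$ is at most
$$
2(T+1)(T+3)\exp\Big(-\frac{n\rho^2}{50B^2}\Big).
$$
The hypothesis on $T$ and $K$ gives $J,\Lambda\le Cn^{1/8}$. Hence $n\rho^2/B^2\ge n^{1/4}/C$, while $\log T\le n^{1/8}$. For $n\ge n_0$, the probability is less than one. Fix an outcome with no such deviation, and set
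$$
D_t=\frac G{6n}\mathrm{diag}(\Gamma_t^1,\dots,\Gamma_t^n).
$$

The rescaled momentum $\widetilde M_t=M_t/(1-\prod_{s\le t}\beta_s)$ satisfies $\widetilde M_0=D_0$ and $\widetilde M_t=(1-\alpha_t)\widetilde M_{t-1}+\alpha_tD_t$. Since $\alpha_0=1$, (15) and induction give
$$
\widetilde M_t=\frac G{6n}\mathrm{diag}\big(X^1(u_t),\dots,X^n(u_t)\big),\qquad O_t=\mathrm{diag}\big(Y^1(u_t),\dots,Y^n(u_t)\big).
$$
In particular, $M_t$ has rank $n$. The signs in (12) follow from (19) and (20). From (16) and (13),
$$
\|D_t\|_*\le\frac{G(5+\rho)}6\le G,\qquad
D_t\bullet E\ge\frac{G\mu}{6J}\Big(\frac14-\frac1{64}\Big)\ge\frac G{300J}\ge\epsilon_\star.
$$
This establishes (12). ∎

*Proof of Theorem 3.3.* Take the matrices from Lemma 3.2. Define $W_t=W_0-\sum_{s<t}\eta_sO_s$ and
$$
f(W)=\max\Big\{-\Delta,\ \max_{t\le T}D_t\bullet(W-W_t)\Big\}.
$$
This function is convex and $G$-Lipschitz. By (12),
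$$
D_t\bullet(W_s-W_t)=\begin{cases}\sum_{u=s}^{t-1}\eta_uD_t\bullet O_u<0&(s<t),\\[2pt]-\sum_{u=t}^{s-1}\eta_uD_t\bullet O_u<0&(s>t).\end{cases}
$$
So the piece with index $s$ is the only active one at $W_s$. Hence $f(W_s)=0$ and $\nabla f(W_s)=D_s$. By induction, $(W_t)$ is the trajectory of Muon on $f$. This proves statement 1.

If $\|W-W_t\|_2<\Delta/G$, then $f(W)>-\Delta$, so $\partial f(W)\subset\mathrm{conv}\{D_0,\dots,D_T\}$. Every $Z$ in this hull satisfies $\|Z\|_*\ge Z\bullet E\ge\epsilon_\star$. This proves statement 2.

Finally, $D_t\bullet(W_0-RE-W_t)\le-R\epsilon_\star=-\Delta$ for every $t$. Thus $W_0-RE$ is a minimizer, with value $-\Delta$. This proves statement 3. ∎

## 4 Iteration Complexity: Comparison with SGD

**Corollary 4.1.** *Let $\lambda=0$. Fix $\mathfrak p$, $\nu$, and the ratios $\sigma/G$, $L\delta^\nu/G$, and $\Delta/(G\delta)\ge1$. Let $n\ge n_0$ and $n^{-1/9}\le\epsilon\le10^{-4}$. Consider the number of steps that Muon needs, in the worst case under Assumption 2.1, to return an iterate with $\mathbb E[\mathcal S_\delta]\le\epsilon G$. With the best momentum parameter and the best step-size sequence, this number is*
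$$
n^{\Theta(1/\epsilon)}.
$$

*Proof.* Apply Theorem 3.2 with $\bar\eta=\delta$ and return a uniformly chosen iterate. Its last three terms are $O(G/\log T)$, so $T=n^{O(1/\epsilon)}$ suffices.

Conversely, suppose that $T+1\le n^{1/(4800\epsilon)}$. Then $\log(T+1)\le n^{1/9}\log n/4800\le n^{1/8}$. Since $K\le T+1$, Theorem 3.3 applies. Moreover,
$$
\log(nK)\le\Big(1+\frac1{4800\epsilon}\Big)\log n<\frac{\log n}{2400\epsilon},
$$
so $\epsilon_\star>\epsilon G$. ∎

On the instance of Theorem 3.3, the subgradients have Frobenius norm at most $G$, and a minimizer lies within Frobenius distance $R\sqrt n$ of $W_0$. The standard analysis of SGD with step size $R\sqrt n/(G\sqrt T)$ gives
$$
\min_{t<T}f(W_t)-\min f\le GR\sqrt{n/T}.
$$
In the range of Corollary 4.1, the numbers of steps needed to reach a loss gap of $\epsilon GR$ therefore satisfy
$$
\text{[SGD]}\quad T\le\lceil n/\epsilon^2\rceil,\qquad\qquad\text{[Muon]}\quad T\ge n^{\Omega(1/\epsilon)}.
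$$
At $\epsilon=n^{-1/9}$, SGD needs $O(n^{11/9})$ steps and Muon needs $\exp(\Omega(n^{1/9}\log n))$. The advantage of Muon established for smooth losses is thus reversed, in the worst case, at $\nu=0$.

## 5 Conclusion

Muon converges under heavy-tailed noise without continuity of the gradient and without growing batches. Its accuracy on nonsmooth losses is governed by the ratio of $\log n$ to the logarithm of its memory length, and its iteration complexity is $n^{\Theta(1/\epsilon)}$.

The upper bounds allow weight decay and inexact orthogonalization. The lower bound is proved for exact orthogonalization, the momentum rule in (6), no weight decay, and horizons up to $\exp(n^{1/8})$. We have not determined the rate for fixed $n$ as $T\to\infty$, or whether weight decay, Nesterov momentum, or random step sizes improve it.

## Appendix A: Fictitious Play

Let $A\in[-1,1]^{m\times n}$ be the payoff matrix of a zero-sum game. In round $t$ of fictitious play, the players choose standard basis vectors
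$$
x_t\in\operatorname{argmax}_xx^\top A\sum_{u<t}z_u,\qquad z_t\in\operatorname{argmin}_z\sum_{u<t}x_u^\top Az,
$$
with arbitrary tie-breaking. Robinson (1951) proved that the duality gap of the empirical strategies tends to zero. Shapiro (1958) derived the rate $O(T^{-1/(m+n-2)})$, which guarantees a fixed accuracy only after exponentially many rounds in the dimension. Daskalakis and Pan (2014) showed that the exponent of any such polynomial rate must deteriorate with the dimension.

Proposition 2.3 gives a number of rounds that is polynomial in the dimension for every fixed accuracy. We are not aware of an earlier bound of this kind.

**Corollary A.1.** *After $T$ rounds of fictitious play, the duality gap of the empirical strategies is at most $C\log(2n)/\log(1+T)$.*

*Proof.* Put $e_t=\sum_{u<t}(x_t^\top Az_u-x_u^\top Az_t)$. This is $t$ times the duality gap after $t$ rounds, so $e_0=0$ and $|e_t-e_{t-1}|\le2$. For $s<t$, optimality of $x_s$ and $z_s$ gives $e_s\ge\sum_{u<s}(x_t^\top Az_u-x_u^\top Az_t)$. Hence
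$$
e_t-e_s\le\sum_{u=s}^{t-1}(x_t^\top Az_u-x_u^\top Az_t).
$$
This is (5) with $D_t=\mathrm{diag}(z_t)$, $V_t=\mathrm{diag}(A^\top x_t)$, $H_t=0$, $r_{s,t}=0$, and $G=1$. Apply Proposition 2.3 with $K=T$ and $y=1$. ∎
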